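\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{corollary}[Theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Obs}{\mathcal{O}}

\begin{document}

\title{Global Approximate Boundary Controllability of Riemann--Liouville\\
Semilinear Equations with a Uniform Actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Riemann--Liouville diffusion systems in dimension at most three,
with Neumann conditions, finitely many $L^2$ actuators, and a reaction term
$f(y)$ of polynomial growth. Suppose that one actuator is spatially uniform.
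Under conditions on the mean slopes of $f$ and on the order $\alpha$, we prove
that approximate controllability of the linear part, in a subregion or on a
part of the boundary, passes to the semilinear system. No smallness is required,
and finitely many components of the target are reached exactly. The result covers
every globally Lipschitz $f$ for $0<\alpha\le1$ and, for bounded initial data,
every polynomial of even degree $p$ for $1-1/p<\alpha\le1$. For the logistic
law this means $\alpha>1/2$, which is optimal for nonzero data. Our theorem
replaces the exact controllability statement of Tajani, El Alaoui and Torres
for $\alpha>2/3$, which we show does not hold as stated. Counterexamples
prove that neither the uniform actuator nor the slope conditions can be dropped.
\end{abstract}


\section{Introduction}

A distributed system is usually driven through a few actuators, each with a
fixed spatial profile and an adjustable intensity. Often its state matters only
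in a subregion $\omega$ of the domain, or on a portion $\varGamma$ of the
boundary. This leads to the notions of regional and boundary regional
controllability. For linear systems they can be tested by duality, and a basic
question is whether the outcome of the test survives a nonlinear reaction term.

For time-fractional diffusion, Ge et al.\ developed the linear regional theory
\cite{GCK1,GCK2}. Tajani et al.\ considered semilinear Riemann--Liouville
systems of order $\alpha\in(2/3,1]$ whose nonlinear part satisfies
$\|Ny\|\le L\|y\|+K\|y\|^2$, the model case being logistic growth \cite{TET}.
Their Theorem~3.3 asserts that approximate $\omega$-controllability of the
linear part implies exact $\omega$-controllability of the semilinear system.
This assertion needs two corrections (Proposition~\ref{prop:sharp}). Exact
$\omega$-controllability is impossible, even for $N=0$. Moreover, for the
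logistic law, even approximate controllability can fail under those assumptions.

The available transfer results need much weaker nonlinearities. Sakthivel et al.\
treated fractional systems with a bounded nonlinear term \cite{SRM}. For
$\alpha=1$, Fabre et al.\ treated globally Lipschitz terms \cite{FPZ}, and
Fern\'andez-Cara and Zuazua slightly superlinear ones \cite{FCZ}, in both cases
with controls depending freely on space and time in an open set. With lumped
controls in dimension one, Khapalov allowed $f$ to grow like a power of
$\log|y|$ \cite{Kh99}. Polynomial terms have been handled for $\alpha=1$ by the
saturation method of Agrachev and Sarychev \cite{AS}. Nersesyan did so on tori,
using the constant and a generating set of Fourier modes \cite{Ne}. Buffe et al.\
recently did so on compact manifolds, using a family that contains the constant
and the coordinates of an embedding \cite{BDP}. In these two works the number of
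actuators grows with the dimension, and the linear test plays no role.

Here we show that one additional, spatially uniform, actuator restores the
implication of \cite{TET} for the logistic law and for a large class of other
reaction terms. The conclusion is approximate controllability, together with
exact controllability of any finite-dimensional projection
(Theorem~\ref{thm:main}). The other actuators are arbitrary $L^2$ functions,
the time is arbitrary, and the data may be large. For bounded initial data and
growth of order $p$ we need $\alpha>1-1/p$, so that $2/3$ is replaced by the
optimal value $1/2$ in the quadratic case. For control on $\varGamma$, the linear
part need only be approximately controllable on $\varGamma$. For zero initial
data we also determine exactly which polynomials have this transfer property
(Corollary~\ref{cor:poly}). To our knowledge, these results are new even for
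$\alpha=1$.

The proof uses two known ideas. A fast oscillating input replaces a nonlinearity
by an average of its translates: this is the dither of Zames and Shneydor
\cite{ZS}, and the convexification step of \cite{AS}. The plan of shrinking the
state, controlling it while it is small, and stretching it afterwards goes back
to Khapalov's work on heat equations having a multiplicative control besides an
additive one \cite{Kh10}. Uniform scalar forces have also been used for the
Burgers equation \cite{Ch}. We add two ingredients. The first is a dichotomy,
obtained from Harnack's inequality: under our slope conditions, dither either
linearizes $f$ or creates a multiplicative control. The second is a way to erase
the whole memory of the singular Riemann--Liouville initial state, and to
stretch the final state, without a semigroup property.

Section~\ref{sec:2} describes the system and proves two preliminary lemmas.
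Section~\ref{sec:3} contains the main theorem, its proof, and the
counterexamples. Section~\ref{sec:4} summarizes the construction of the control
and applies it to logistic models. Section~\ref{sec:5} lists some open questions.


\section{Setting of the Problem and Preliminaries}
\label{sec:2}

For $0<\alpha\le1$, the Riemann--Liouville integral and derivative are
$$
\mathrm I^\alpha y(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}y(s)\,ds,
\qquad \mathrm D^\alpha=\frac d{dt}\mathrm I^{1-\alpha},
$$
where $\mathrm I^0$ is the identity. Let $\Omega\subset\R^n$, $n\le3$, be a
bounded Lipschitz domain and let $T>0$. Let
$A=\operatorname{div}(\mathsf a(x)\nabla\,\cdot\,)$, with a symmetric, bounded,
measurable and uniformly elliptic matrix $\mathsf a$. We study the system
\begin{equation}\label{sys}
\begin{cases}
\mathrm D^\alpha y=Ay+f(y)+\B u(t)&\text{in }\Omega\times(0,T],\\
\partial y/\partial\nu_A=0&\text{on }\partial\Omega\times(0,T],\\
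\lim_{t\to0^+}\mathrm I^{1-\alpha}y(t)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
where $\B u=\sum_{i=1}^m u_ig_i$, $g_i\in L^2(\Omega)$, and
$u\in\mathcal U:=L^\infty(0,T;\R^m)$. Its \emph{linear part} is the system with
$f=0$. Our standing hypotheses are the following.
\begin{itemize}
\item[$(H_0)$] There are $p\ge1$ and $L>0$ such that, for all $\xi,\xi'\in\R$,
$$|f(\xi)-f(\xi')|\le L(1+|\xi|+|\xi'|)^{p-1}|\xi-\xi'|.$$
\item[$(H_1)$] Either $y_0=0$, and we put $\gamma=0$; or $y_0\in L^q(\Omega)$
with $2\le q\le\infty$, and $\gamma:=1-\alpha+\frac{\alpha n}{2q}$ satisfies
$p\gamma<1$.
\end{itemize}
In the second case $(p-1)\gamma<1-\gamma\le\alpha$. So in both cases we can fix
$0<\mu<\min\{1-p\gamma,\ \alpha-(p-1)\gamma\}$, and the beta integral gives
\begin{equation}\label{beta}
\sup_{0<t\le T}t^\gamma\int_0^t(t-s)^{\alpha-1}
\big[(t-s)^{-\mu}+s^{-\mu}\big]s^{-p\gamma}\,ds<\infty .
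\end{equation}

Put $V=H^1(\Omega)\cap L^\infty(\Omega)$. The Neumann semigroup $S(t)$ generated
by $A$ is positive, contractive on every $L^r$, and satisfies $S(t)1=1$. It is
bounded and strongly continuous on $H^1=D((1-A)^{1/2})$. By ultracontractivity
\cite[Section~2.4]{Da} and the spectral theorem,
$$
\|S(t)\|_{L^q\to L^\infty}\le C(1+t^{-n/(2q)}),\qquad
\|S(t)\|_{L^2\to V}\le C(1+t^{-3/4}).
$$
Let $\phi_\alpha$ be the Wright probability density on $(0,\infty)$. For
$\alpha=1$ we read $\phi_\alpha(\theta)d\theta$ as the unit mass at $1$. Its
moments of order greater than $-1$ and its exponential moments are finite, and
$\alpha\int_0^\infty\theta\phi_\alpha(\theta)e^{z\theta}d\theta
=E_{\alpha,\alpha}(z)$, the Mittag-Leffler function \cite{GKMR}. For $c\in\R$ set
\begin{equation}\label{sub}
P_c(t)=\alpha t^{\alpha-1}\int_0^\infty\theta\phi_\alpha(\theta)
e^{ct^\alpha\theta}S(t^\alpha\theta)\,d\theta,\qquad P=P_0,\qquad
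\mathsf k_c(t)=t^{\alpha-1}E_{\alpha,\alpha}(ct^\alpha).
\end{equation}
The operators $P_c(t)$ are positive and $P_c(t)1=\mathsf k_c(t)$. The map
$t\mapsto P_c(t)\in\mathcal L(L^2,V)$ is analytic for $t>0$, grows at most
exponentially, and has Laplace transform $(z^\alpha-c-A)^{-1}$. For $0<t\le T$,
\eqref{sub} gives
\begin{equation}\label{est}
\|P_c(t)\|_{L^r\to L^r}\le\mathsf k_c(t),\qquad
\|P_c(t)y_0\|_{L^\infty}\le Ct^{-\gamma},\qquad
\|P_c(t)\|_{L^2\to V}\le Ct^{\alpha/4-1},
\end{equation}
where $C$ depends on $c$ only through an upper bound for $ct^\alpha$. We write
$*$ for convolution on $(0,t)$. Expansion in eigenfunctions of $A$ shows that,
for $y,\Phi\in L^1(0,T;L^2)$,
\begin{equation}\label{shift}
y=Py_0+P*(cy+\Phi)\quad\Longleftrightarrow\quad y=P_cy_0+P_c*\Phi .
\end{equation}

\begin{definition}
Let $Z$ be the Banach space of continuous $y:(0,T]\to L^\infty(\Omega)$ with
$\|y\|_Z:=\sup_t t^\gamma\|y(t)\|_{L^\infty}<\infty$. A mild solution of
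\eqref{sys} is a function $y_u\in Z$ such that
$y_u=Py_0+P*(f(y_u)+\B u)$. A control $u$ is admissible if such a solution exists.
\end{definition}

By \eqref{est}, a mild solution belongs to $C((0,T];V)$. Solutions may blow up,
so admissibility is part of what has to be proved. We shall obtain it from the
next lemma.

\begin{Lemma}\label{lem:stab}
Let $M,\Lambda>0$. Let $G:(0,T]\times\R\to\R$ be Borel measurable, with
$G(\cdot,0)$ bounded and
\begin{equation}\label{lip}
|G(t,\xi)-G(t,\xi')|\le\Lambda t^{-(p-1)\gamma}|\xi-\xi'|
\quad\text{for }|\xi|,|\xi'|\le(M+1)t^{-\gamma}.
\end{equation}
There is $C_1$, depending on $G$ only through $\Lambda$, with the following
property. Let $h,z\in Z$ with $\|z\|_Z\le M$, and suppose that the residual
$R=h+P*G(\cdot,z)-z$ satisfies $C_1\|R\|_Z\le1$. Then the equation
$y=h+P*G(\cdot,y)$ has a solution $y\in Z$ with
$$
\|y-z\|_Z+\sup_{T/2\le t\le T}\|y(t)-z(t)-R(t)\|_V\le C_1\|R\|_Z .
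$$
If for every $M$ there is a $\Lambda$ such that \eqref{lip} holds, then the
equation has at most one solution in $Z$.
\end{Lemma}

\begin{proof}
Let $\tilde G$ be obtained by truncating the second argument of $G$ at
$\pm(M+1)t^{-\gamma}$. Consider the map
$d\mapsto R+P*(\tilde G(\cdot,z+d)-\tilde G(\cdot,z))$ on $Z$, with the
equivalent norm $\sup_te^{-\lambda t}t^\gamma\|d(t)\|_{L^\infty}$. By
\eqref{beta} and the inequality $e^{-x}\le x^{-\mu}$, its Lipschitz constant is
at most $C\Lambda\lambda^{-\mu}$. This is at most $1/2$ for a suitable
$\lambda$, and then the fixed point satisfies
$\|d\|_Z\le2e^{\lambda T}\|R\|_Z$. When this bound is at most $1$, the
truncation is inactive and $y=z+d$ is a solution. The estimate in $V$ follows
from the last inequality in \eqref{est} and $p\gamma<1$. For uniqueness, take
one solution as $z$ and choose $M$ larger than the norms of both.
\end{proof}

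Let $\Obs$ be a bounded linear operator from $H^1(\Omega)$ to a Hilbert space
$Y$. Regional controllability corresponds to $\Obs y=y|_\omega$ and
$Y=H^1(\omega)$. Boundary regional controllability corresponds to the trace
$\Obs y=y|_\varGamma$ and $Y=H^{1/2}(\varGamma)$.

\begin{definition}[Cf.\ \cite{TET,Zu}]
System \eqref{sys} is exactly (respectively, approximately) $\Obs$-controllable
if $\{\Obs y_u(T):u\text{ admissible}\}$ is equal to (respectively, dense in)
$Y$. It is finite-approximately $\Obs$-controllable if, for every $y_d\in Y$,
every $\varepsilon>0$ and every orthogonal projection $\Pi$ of finite rank in
$Y$, some admissible $u$ satisfies
$$
\|\Obs y_u(T)-y_d\|_Y\le\varepsilon\qquad\text{and}\qquad
\Pi\Obs y_u(T)=\Pi y_d .
$$
\end{definition}

\begin{Lemma}\label{lem:lin}
Let $\mathcal R$ be the closed linear span in $H^1(\Omega)$ of
$\{S(t)g_i:t>0,\ 1\le i\le m\}$. For every $c\in\R$ and $t_1\in[0,T)$, the
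states $(P_c*\B v)(T)$, with $v\in\mathcal U$ vanishing on $(0,t_1)$, form a
dense subspace of $\mathcal R$. In particular, the linear part is approximately
$\Obs$-controllable if and only if $\Obs\mathcal R$ is dense in $Y$. If the
eigenvalues of $A$ are simple and some $g_i$ is orthogonal to no eigenfunction,
then $\mathcal R=H^1(\Omega)$.
\end{Lemma}

\begin{proof}
These states lie in $\mathcal R$ by \eqref{sub}. Suppose that
$\varphi\in(H^1)'$ annihilates them. Then $\langle\varphi,P_c(t)g_i\rangle=0$
on $(0,T-t_1)$, hence for all $t>0$ by analyticity. Taking Laplace transforms,
$\langle\varphi,(\lambda-A)^{-1}g_i\rangle=0$ for all large $\lambda$. This is
the Laplace transform of $\langle\varphi,S(t)g_i\rangle$, so $\varphi$
annihilates $\mathcal R$. In the situation of the last statement, uniqueness for
the Dirichlet series $\langle\varphi,S(t)g_i\rangle$ shows that $\varphi$
annihilates every eigenfunction, so $\varphi=0$.
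\end{proof}

If $\alpha>1/2$ and $g_i\in H^1$, as in \cite{TET}, then
$(P*\B v)(T)\in\mathcal R$ also for $v\in L^2(0,T;\R^m)$. The linear hypothesis
is therefore the same for bounded and for square integrable controls.


\section{The Boundary Regional Controllability Result}
\label{sec:3}

We measure the behavior of $f$ at large scales by its Gaussian mean slope
$$
U_f(\xi,\tau)=\frac1{\sqrt{4\pi\tau}}\int_\R f'(\xi+r)e^{-r^2/(4\tau)}\,dr,
\qquad \xi\in\R,\ \tau>0,
$$
and we introduce three further hypotheses.
\begin{itemize}
\item[$(H_2)$] There is $\mathbf e\in\R^m$ such that $\B\mathbf e=1$ in $\Omega$.
\item[$(H_+)$] $\displaystyle\limsup_{\tau\to\infty}\,
\max_{|\xi|\le\tau}U_f(\xi,\tau)>-\infty$.
\item[$(H_-)$] $\displaystyle\liminf_{\tau\to\infty}\,
\min_{|\xi|\le\tau}U_f(\xi,\tau)<+\infty$.
\end{itemize}

Hypothesis $(H_2)$ can always be met by adding one actuator, and this preserves
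approximate controllability of the linear part. Hypotheses $(H_\pm)$ only
exclude mean slopes that tend uniformly to $-\infty$ or to $+\infty$. They are
unaffected by adding a globally Lipschitz function to $f$. Both hold if
$|f(\xi)-f(-\xi)|\le C(1+|\xi|)$, because an integration by parts then shows that
$U_f(0,\tau)$ is bounded for $\tau\ge1$. This covers all globally Lipschitz
functions and the logistic law. If $f$ is a polynomial with leading term
$\kappa\xi^p$, then $U_f(\pm\tau,\tau)\sim p\kappa(\pm\tau)^{p-1}$. So both
hypotheses hold if $p$ is even, and $(H_+)$ holds if $p$ is odd and $\kappa>0$.

Hypothesis $(H_1)$ does not restrict $\alpha\in(0,1]$ when $y_0=0$, or when
$p=1$ and $y_0\in L^2$. For bounded $y_0$ it reads $\alpha>1-1/p$. For $p=2$ and
an arbitrary $y_0\in H^1(\Omega)$, it holds for $\alpha>1/2$ if $n\le2$, and for
$\alpha>2/3$ if $n=3$.

\begin{Theorem}\label{thm:main}
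Let $0<\alpha\le1$ and $T>0$. Assume $(H_0)$, $(H_1)$, $(H_2)$ and $(H_+)$.
If $y_0\ne0$, assume also $(H_-)$. If the linear part of \eqref{sys} is
approximately $\Obs$-controllable, then \eqref{sys} is finite-approximately
$\Obs$-controllable.
\end{Theorem}

The proof needs four lemmas, in which $(H_0)$--$(H_2)$ are assumed. Let $\F_0$
be the set of functions
$$
\xi\longmapsto c+\int_\R f(\xi+r)\,d\nu(r),
$$
where $c\in\R$ and $\nu$ is a compactly supported probability measure. Let $\F$
be the closure of $\F_0$ in $W^{1,\infty}_{\rm loc}(\R)$. This set is convex,
contains $f$, and is stable under addition of constants. We write
$\id(\xi)=\xi$. The first lemma uses a point selection argument in the spirit of
the doubling lemma of \cite{PQS}.

\begin{Lemma}\label{lem:dich}
Suppose that $\F$ contains no affine function, and let $F\in\F$. If $(H_+)$
holds, then $F+b\,\id\in\F$ for all $b\ge0$. If $(H_-)$ holds, then
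$F-b\,\id\in\F$ for all $b\ge0$.
\end{Lemma}

\begin{proof}
Replacing $f$ by $-f$ exchanges the two statements, so we prove the first. By
$(H_+)$, there is a constant $c$ such that $U=U_f+c$ satisfies
$U(\xi_0,\tau_0)\ge1$ at points with $|\xi_0|\le\tau_0$ and $\tau_0$
arbitrarily large. Moreover, $U_\tau=U_{\xi\xi}$, and $(H_0)$ gives
\begin{equation}\label{poly}
|U(\xi,\tau)|\le C(1+|\xi|+\tau)^{p-1}.
\end{equation}
Fix an integer $k\ge1$. By the parabolic Harnack inequality
\cite[Section~7.1.4]{Ev}, there is $C_k\ge1$ such that every smooth nonnegative
solution $w$ of the heat equation on $[-2k,2k]\times[-2,0]$ satisfies
$w(r,-1)\le C_kw(0,0)$ for $|r|\le k$. Put $\eta=1/(kC_k)$.

We claim that there is a point $(\xi,\tau)$ with $\tau\ge3$ such that
$$
M_k:=U(\xi,\tau)\ge1,\qquad
U\le(1+\eta)M_k\ \text{ on }[\xi-2k,\xi+2k]\times[\tau-2,\tau].
$$
Otherwise, starting from $(\xi_0,\tau_0)$, we could choose successively points
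$(\xi_j,\tau_j)$, for $j\le\lfloor(\tau_0-3)/2\rfloor$, with
$$
|\xi_j|\le\tau_0+2kj,\qquad \tau_0-2j\le\tau_j\le\tau_0,\qquad
U(\xi_j,\tau_j)\ge(1+\eta)^j .
$$
For large $\tau_0$, the last of these points contradicts \eqref{poly}.

Harnack's inequality applied to $(1+\eta)M_k-U$ now gives
$|U(\xi+r,\tau-1)-M_k|\le M_k/k$ for $|r|\le k$. Define
$F_k(r)=\int_0^rU_f(\xi+r',\tau-1)\,dr'$. Up to a constant, $F_k$ is a Gaussian
average of translates of $f$. Truncating the Gaussian and using $(H_0)$, we see
that $F_k\in\F$. We have shown that
$$
(F_k+c\,\id)/M_k\longrightarrow\id\quad\text{in }W^{1,\infty}_{\rm loc}(\R).
$$
If $(M_k)$ had a bounded subsequence, $\F$ would contain a linear function.
Hence $M_k\to\infty$. For large $k$, the function $(1-b/M_k)F+(b/M_k)F_k$
belongs to $\F$, and it converges to $F+b\,\id$.
\end{proof}

By a \emph{relaxed nonlinearity} we mean a function $F(t,\xi)$ such that
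$t\mapsto F(t,\cdot)$ is a step function with values in $\F$, whose first value
satisfies $(H_0)$, possibly with another $L$. For every $M$, such an $F$
satisfies \eqref{lip} with some $\Lambda$. The corresponding relaxed system is
\begin{equation}\label{relax}
z_v=Py_0+P*\big(F(\cdot,z_v)+\B v\big).
\end{equation}
Suppose that \eqref{relax} is solvable in $Z$ for all $v$ in a compact set
$\K\subset\mathcal U$. By Lemma~\ref{lem:stab}, $v\mapsto z_v$ is continuous
into $Z$ and into $C([T/2,T];V)$. Thus $\{z_v:v\in\K\}$ is compact in both spaces.

\begin{Lemma}\label{lem:av}
Let $F$ be a relaxed nonlinearity such that \eqref{relax} is solvable for all
$v$ in a compact set $\K\subset\mathcal U$. For every $\eta>0$ there is
$\sigma\in L^\infty(0,T)$ such that, for all $v\in\K$, the control
$v+\sigma\mathbf e$ is admissible and
$\|y_{v+\sigma\mathbf e}(T)-z_v(T)\|_V\le\eta$.
\end{Lemma}

\begin{proof}
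Let $M=1+\max_\K\|z_v\|_Z$. Suppose that functions $G_k$ satisfy \eqref{lip}
with a common $\Lambda$, and that
\begin{equation}\label{res}
P*\big(G_k(\cdot,z_v)-F(\cdot,z_v)\big)\to0
\quad\text{in $Z$ and in $C([T/2,T];V)$, uniformly on $\K$.}
\end{equation}
By Lemma~\ref{lem:stab}, replacing $F$ by $G_k$ with $k$ large preserves
solvability on $\K$ and moves the final states by at most $\eta/3$. We make
three such replacements, each time keeping the notation $F$ and $z_v$.

(i) Replace $F$ by $f$ on $(0,t_0]$. The integrand in \eqref{res} vanishes for
$s>t_0$ and is bounded by $Cs^{-p\gamma}\le Ct_0^\mu s^{-p\gamma-\mu}$ for
$s\le t_0$. By \eqref{beta} and \eqref{est}, \eqref{res} holds as $t_0\to0$.
Fix a suitable $t_0$.

(ii) On $(t_0,T]$ the $z_v$ are uniformly bounded. Approximate there each of the
finitely many values of $F$ by elements of $\F_0$, in
$W^{1,\infty}_{\rm loc}$. Then \eqref{lip} holds uniformly, and so does
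\eqref{res}.

(iii) Using quantile functions, we can now write
$$
F(t,\xi)=c(t)+\int_0^1f(\xi+Q(t,\theta))\,d\theta .
$$
Here $c$ and $Q$ are bounded step functions of $t$ that vanish for $t\le t_0$,
and $Q$ is measurable and $1$-periodic in $\theta$. Choose uniformly bounded
$\zeta_k\in C_c^\infty(t_0,T)$ with $\int_0^T|\zeta_k(t)-Q(t,kt)|\,dt\to0$. The
functions $G_k(t,\xi)=c(t)+f(\xi+\zeta_k(t))$ satisfy \eqref{lip} uniformly.

The differences $\Phi_{k,v}=G_k(\cdot,z_v)-F(\cdot,z_v)$ vanish on $(0,t_0]$ and
are uniformly bounded. We claim that
\begin{equation}\label{weak}
\sup_{v\in\K}\ \sup_{0\le t_1\le t_2\le T}
\Big\|\int_{t_1}^{t_2}\Phi_{k,v}(s)\,ds\Big\|_{L^2}\longrightarrow0 .
\end{equation}
Indeed, replace $\zeta_k(s)$ by $Q(s,ks)$, and freeze $z_v$ on each interval
$[j/k,(j+1)/k]\cap[t_0,T]$. The total error is $o(1)$, since the $z_v$ are
equicontinuous on $[t_0,T]$. After these changes, the integral over each full
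period that contains no jump of $c$ or $Q$ is zero. The remaining part of
$[t_1,t_2]$ has length $O(1/k)$. This proves \eqref{weak}.

The kernel $P$ is a limit of step functions in $L^1(0,T;\mathcal L(L^2,V))$.
Hence \eqref{weak} and the uniform bound on $\Phi_{k,v}$ imply that
$P*\Phi_{k,v}\to0$ in $C([0,T];V)$, uniformly on $\K$. Thus \eqref{res} holds.

We have obtained $\zeta\in C_c^\infty(0,T)$ and solutions of
$w_v=Py_0+P*(f(w_v+\zeta)+c+\B v)$ whose final states are within $\eta$ of the
original ones. Put $\sigma=c+\mathrm D^\alpha\zeta$, which is bounded. Since
$P(t)1=t^{\alpha-1}/\Gamma(\alpha)$, we have
$P*\mathrm D^\alpha\zeta=\mathrm I^\alpha\mathrm D^\alpha\zeta=\zeta$. Therefore
$w_v+\zeta$ is the mild solution of \eqref{sys} with control
$v+\sigma\mathbf e$, and its final state is $w_v(T)$.
\end{proof}

When $\alpha<1$, it is not enough to make the state small at one instant,
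because its past continues to act. The next lemma makes the entire contribution
of $(0,T/2)$ small. Put $f_0=f-f(0)$.

\begin{Lemma}\label{lem:erase}
For large $\beta$, the equation $z=Py_0+P*(f_0(z)-\beta z)$ has a solution
$z_\beta\in Z$. With $\Phi_\beta=f_0(z_\beta)-\beta z_\beta$, the function
$$
h_\beta(t)=P(t)y_0+\int_0^{T/2}P(t-s)\Phi_\beta(s)\,ds
$$
tends to zero in $C([T/2,T];V)$ as $\beta\to\infty$.
\end{Lemma}

\begin{proof}
By \eqref{shift}, the equation reads $z=P_{-\beta}y_0+P_{-\beta}*f_0(z)$. By
\eqref{est}, $\|P_{-\beta}y_0\|_Z\le C_0$ with $C_0$ independent of $\beta>0$.
Using $e^{-x}\le x^{-\mu}$ in \eqref{sub}, we also get, for $0<t\le T$,
$$
\|P_{-\beta}(t)y_0\|_{L^\infty}\le C\beta^{-\mu}t^{-\gamma-\mu},\qquad
\mathsf k_{-\beta}(t)\le C\beta^{-\mu}t^{\alpha-1-\mu}.
$$
By \eqref{beta}, the right-hand side of the equation is therefore a contraction
of the ball of radius $C_0+1$ in $Z$ when $\beta$ is large. Its fixed point
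satisfies $\|z_\beta-P_{-\beta}y_0\|_Z\le C\beta^{-\mu}$. Consequently
$\psi_\beta(t):=\|f_0(z_\beta(t))\|_{L^2}\le Ct^{-p\gamma}$, and
$\psi_\beta\to0$ locally uniformly on $(0,T]$, hence in $L^1(0,T)$.

The function $\mathsf d_\beta=\beta\mathsf k_{-\beta}$ is a nonincreasing
probability density on $(0,\infty)$, and
$\mathsf d_\beta(t)=\beta^{1/\alpha}\mathsf d_1(\beta^{1/\alpha}t)$. Thus, for
every $\delta>0$, we have $\int_\delta^\infty\mathsf d_\beta\to0$ and, by
monotonicity, $\mathsf d_\beta(\delta)\to0$. Write
$$
\Phi_\beta=-\beta P_{-\beta}y_0+\Psi_\beta,\qquad
\|\Psi_\beta\|_{L^2}\le\psi_\beta+\mathsf d_\beta*\psi_\beta .
$$
Then $\Psi_\beta\to0$ in $L^1(0,T;L^2)$. The convergence is also uniform on
$[\delta,T]$, where
$\mathsf d_\beta*\psi_\beta\le\mathsf d_\beta(\delta/2)\|\psi_\beta\|_{L^1}
+\sup_{[\delta/2,T]}\psi_\beta$. Furthermore,
$\|\beta P_{-\beta}(t)y_0\|_{L^2}\le\mathsf d_\beta(t)\|y_0\|_{L^2}$, and
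$$
\int_0^\infty\beta P_{-\beta}(t)y_0\,dt=\beta(\beta-A)^{-1}y_0
\longrightarrow y_0\quad\text{in }L^2 .
$$
It follows that $\Phi_\beta$ is bounded in $L^1(0,T;L^2)$ and that, for
$0<\delta<T/4$,
$$
\int_0^\delta\Phi_\beta\,ds\to-y_0\ \text{ in }L^2,\qquad
\sup_{[\delta,T]}\|\Phi_\beta\|_{L^2}\to0 .
$$
Finally, we decompose
$$
h_\beta(t)=P(t)\Big(y_0+\int_0^\delta\Phi_\beta\,ds\Big)
+\int_\delta^{T/2}P(t-s)\Phi_\beta\,ds
+\int_0^\delta\big(P(t-s)-P(t)\big)\Phi_\beta\,ds .
$$
For fixed $\delta$, the first two terms tend to zero in $C([T/2,T];V)$. The
third tends to zero with $\delta$, uniformly in $\beta$, because $P$ is
uniformly continuous from $[T/4,T]$ to $\mathcal L(L^2,V)$.
\end{proof}

\begin{Lemma}\label{lem:amp}
Let $F$ be a relaxed nonlinearity such that \eqref{relax} is solvable for all
$v$ in a compact set $\K\subset\mathcal U$, and let $b>0$. Add
$b\delta^{-\alpha}\id$ to $F$ on $(T-\delta,T]$. For small $\delta$, the
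resulting equation has a solution $z_v^\delta\in Z$ for all $v\in\K$, and
$z_v^\delta(T)\to E_\alpha(b)z_v(T)$ in $H^1(\Omega)$ as $\delta\to0$, uniformly
on $\K$.
\end{Lemma}

\begin{proof}
Put $\lambda=b\delta^{-\alpha}$ and let $F_*$ be the last value of $F$. We look
for $z_v^\delta=z_v+d$, with $d=0$ before $T-\delta$. By \eqref{shift}, we must
solve
$$
d(t)=\int_{T-\delta}^tP_\lambda(t-s)\lambda z_v\,ds
+\int_{T-\delta}^tP_\lambda(t-s)\big[F_*(z_v+d)-F_*(z_v)\big]ds .
$$
Let $M$ bound $\|z_v(t)\|_{L^\infty}$ on $\K\times[T/2,T]$. Termwise integration
gives $\int_0^\delta\lambda\mathsf k_\lambda=E_\alpha(b)-1$, so the first term
is bounded by $E_\alpha(b)M$ in $L^\infty$. Consider the ball of radius
$E_\alpha(b)M+1$ in $C([T-\delta,T];L^\infty)$. Since $\lambda\delta^\alpha=b$,
\eqref{est} shows that on this ball the second term, as a map into
$C([T-\delta,T];V)$, has size and Lipschitz constant $O(\delta^{\alpha/4})$.
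So $d$ exists by contraction.

At $t=T$, the substitution $T-s=\delta r$ turns the first term into
$$
\int_0^1\!\!\int_0^\infty b\alpha r^{\alpha-1}\theta\phi_\alpha(\theta)
e^{br^\alpha\theta}\,S(\delta^\alpha r^\alpha\theta)z_v(T-\delta r)\,d\theta\,dr .
$$
The scalar weight is independent of $\delta$ and has mass $E_\alpha(b)-1$. The
factor $S(\delta^\alpha r^\alpha\theta)z_v(T-\delta r)$ is bounded in $H^1$. For
fixed $(r,\theta)$ it tends to $z_v(T)$ in $H^1$, uniformly on $\K$ by
compactness. Dominated convergence gives $d(T)\to(E_\alpha(b)-1)z_v(T)$,
uniformly on $\K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal U_0$ be the space of controls in $\mathcal U$ that vanish on
$(0,T/2)$. We first find $c\in\R$ and $w\in H^1(\Omega)$ with the following
property, in which $\ell_v=P_c*\B v$. For every compact $\K\subset\mathcal U_0$
and every $\eta>0$, there are $\rho\in(0,1]$ and $\sigma\in L^\infty(0,T)$ such
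that $\rho v+\sigma\mathbf e$ is admissible and
\begin{equation}\label{key}
\|y_{\rho v+\sigma\mathbf e}(T)-w-\ell_v(T)\|_{H^1}\le\eta
\qquad\text{for all }v\in\K .
\end{equation}

(i) \emph{Suppose that $\F$ contains an affine function}, with slope $c$. Then
$c\,\id\in\F$, and the relaxed system with $F=c\,\id$ has the solution
$P_cy_0+\ell_v$. Lemma~\ref{lem:av} gives \eqref{key} with $\rho=1$ and
$w=P_c(T)y_0$.

(ii) \emph{Suppose that $\F$ contains no affine function.} By mollifying $f$,
choose a smooth $F_*\in\F_0$ with $F_*(0)=0$. Put $c=F_*'(0)$ and $w=0$. Given
$\rho\in(0,1)$, use Lemma~\ref{lem:erase} to choose $\beta$ with
$\|h_\beta\|_{C([T/2,T];V)}\le\rho^2$. If $y_0=0$, take instead $\beta=0$, for
which $z_\beta=0$ and $h_\beta=0$. By Lemma~\ref{lem:dich},
$$
F(t,\cdot)=f_0-\beta\,\id\quad(t\le T/2),\qquad F(t,\cdot)=F_*\quad(t>T/2)
$$
is a relaxed nonlinearity. With the control $\rho v$, equation \eqref{relax} is
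solved by $z_\beta$ on $(0,T/2]$. On $[T/2,T]$ it becomes
$$
z(t)=h_\beta(t)+\rho(P*\B v)(t)+\int_{T/2}^tP(t-s)F_*(z(s))\,ds .
$$
Since $\ell_v=P*(c\ell_v+\B v)$ vanishes on $(0,T/2]$, the residual of
$\rho\ell_v$ in this equation is
$$
h_\beta+P*\big(F_*(\rho\ell_v)-c\rho\ell_v\big).
$$
The $\ell_v$ are uniformly bounded, so this residual is $O(\rho^2)$ in
$C([T/2,T];V)$, uniformly on $\K$. Apply Lemma~\ref{lem:stab} with time origin
$T/2$, with $\gamma=0$ and with $G=F_*$. Its constant depends neither on $\rho$
nor on $\beta$. Hence, for small $\rho$, the solution $z_{\rho v}$ of
\eqref{relax} exists for all $v\in\K$, and
$$
\|\rho^{-1}z_{\rho v}(T)-\ell_v(T)\|_{H^1}\le C\rho\le\eta/3 .
$$
Fix such a $\rho$ and choose $b>0$ with $E_\alpha(b)=1/\rho$. By
Lemma~\ref{lem:amp}, for small $\delta$ we have
$\|z^\delta_{\rho v}(T)-\ell_v(T)\|_{H^1}\le2\eta/3$ on $\K$. By
Lemma~\ref{lem:dich}, $F_*+b\delta^{-\alpha}\id\in\F$, so the modified
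nonlinearity is again a relaxed one. Lemma~\ref{lem:av}, applied to the compact
set $\rho\K$, now gives \eqref{key}.

(iii) \emph{Exact control of the projection.} By Lemma~\ref{lem:lin}, the linear
map $Hv=\Obs\ell_v(T)$, defined on $\mathcal U_0$, has dense range in $Y$. Hence
$\Pi H$ maps $\mathcal U_0$ onto the finite-dimensional space $\Pi Y$, and has a
linear right inverse $J$. Let $D$ be a closed ball of $\Pi Y$, centered at $0$,
of radius $0<r\le\varepsilon/2$ so small that $\|HJx\|_Y\le\varepsilon/2$ on $D$.
Choose $v_0\in\mathcal U_0$ with $\|\Obs w+Hv_0-y_d\|_Y\le r/2$.

Apply \eqref{key} to $\K=v_0+JD$, with $\eta\|\Obs\|\le r/2$. The controls
$u(x)=\rho(v_0+Jx)+\sigma\mathbf e$, $x\in D$, are admissible and satisfy
$$
\Obs y_{u(x)}(T)=y_d+HJx+\mathcal E(x),\qquad\|\mathcal E(x)\|_Y\le r .
$$
The map $\mathcal E$ is continuous by Lemma~\ref{lem:stab}. By Brouwer's theorem,
$-\Pi\mathcal E:D\to D$ has a fixed point $x$. For this point,
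$\Pi\Obs y_{u(x)}(T)=\Pi y_d$ and $\|\Obs y_{u(x)}(T)-y_d\|_Y\le\varepsilon$.
\end{proof}

We now justify the differences between Theorem~\ref{thm:main} and
\cite[Theorem~3.3]{TET}. The arguments adapt three classical tools: compactness
\cite{Tr}, the barriers of Keller and Osserman \cite{Ke,Os}, and Kaplan's
eigenfunction method \cite{Ka}. For $\alpha=1$, the obstruction to localized
control caused by superlinear absorption is well known; see \cite{FCZ} and its
references.

\begin{Lemma}\label{lem:KO}
Let $\Omega=(0,\pi)^n$, $A=\Delta$, $0<a<\pi$, $p>1$, $\kappa>0$ and $c\ge0$.
Let $w=P*\Phi$, with $\Phi$ bounded. Suppose that $\Phi=G(x,t,w)$ for $x_1<a$,
where $G(x,t,\cdot)$ is locally Lipschitz, uniformly in $(x,t)$, and
$G(x,t,\xi)\le c\xi-\kappa\xi^p$ for $\xi\ge0$. Then $w\le K$ for $x_1\le a/2$,
where $K$ depends only on $a,p,\kappa,c$.
\end{Lemma}

\begin{proof}
Let $k=2/(p-1)$, so that $kp=k+2$. For $K_0=K_0(a,p,\kappa,c)$ large, the
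function $W_0(x_1)=K_0(a^2-x_1^2)^{-k}$ satisfies
$W_0''+cW_0\le\kappa W_0^p$ on $[0,a)$. Choose $a'\in(a/2,a)$ with
$W_0(a')\ge\sup|w|+1$. Extend $W_0|_{[0,a']}$ to a nondecreasing
$W\in C^2[0,\pi]$ with $W'(\pi)=0$. Then $W\in D(A)$ and, for $\lambda>0$,
\eqref{sub} gives
$$
P_{-\lambda}*(\lambda W-W'')=W-\int_0^\infty\phi_\alpha(\theta)
e^{-\lambda t^\alpha\theta}S(t^\alpha\theta)W\,d\theta\le W .
$$
By \eqref{shift}, $d=w-W$ therefore satisfies
$d\le P_{-\lambda}*(\Phi+W''+\lambda d)$. Take $\lambda$ large. For $x_1\ge a'$
we have $d\le-1$, so $\Phi+W''+\lambda d\le0$. For $x_1<a'$,
$$
\Phi+W''+\lambda d\le G(x,t,w)-G(x,t,W)+\lambda d\le2\lambda d_+ .
$$
Hence $\|d_+\|_{L^\infty}\le2\lambda\,\mathrm I^\alpha\|d_+\|_{L^\infty}$.
Iterating this inequality gives $d_+=0$, and we may take $K=W_0(a/2)$.
\end{proof}

On $\Omega=(0,\pi)$, let $g(x)=(1-|x-2|)_+\in H^1(0,\pi)$. Its integral is $1$,
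and $\int_0^\pi g\cos kx\,dx=2k^{-2}(1-\cos k)\cos2k\ne0$ for $k\ge1$. By
Lemma~\ref{lem:lin}, with $A=\partial_x^2$, the linear part is approximately
controllable in all of $H^1(0,\pi)$ whenever $g$ is one of the actuators.

\begin{proposition}\label{prop:sharp}
In {\rm(ii)--(iv)}, let $\Omega=(0,\pi)$ and $A=\partial_x^2$.
\begin{enumerate}
\item[(i)] Under $(H_0)$ and $(H_1)$, system \eqref{sys} is never exactly
$\Obs$-controllable if $\dim Y=\infty$.
\item[(ii)] Hypothesis $(H_2)$ cannot be dropped. For $f(\xi)=\xi-\xi^2$,
$y_0=0$ and the single actuator $g$, the system is approximately controllable
neither in $\omega=(0,1/2)$ nor on $\varGamma=\{0\}$.
\item[(iii)] Hypothesis $(H_+)$ cannot be dropped. Let $f\in C^1$ satisfy $(H_0)$
and $f'(\xi)\le c-\kappa|\xi|^{p-1}$, with $p>1$ and $c,\kappa>0$. For $y_0=0$
and the actuators $1,g$, the system is not approximately controllable on
$\varGamma=\{0,\pi\}$.
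\item[(iv)] Hypothesis $(H_-)$ cannot be dropped when $y_0\neq0$. Let
$f(\xi)=|\xi|^{p-1}\xi$ with $p>1$ and $\alpha>1-1/p$, and take the single
actuator $1$. The linear part is controllable on $\varGamma=\{0\}$, but for
$y_0=\Lambda\cos x$ with $\Lambda$ large no control is admissible.
\item[(v)] Let $|f(\xi)|\ge\kappa|\xi|^p-c$ with $p>1$ and $\kappa>0$. If
$\alpha\le1-1/p$ and $y_0\ne0$, then no function $y$ with
$f(y)\in L^1(\Omega\times(0,T))$ satisfies the initial condition of \eqref{sys}
in $L^1(\Omega)$.
\end{enumerate}
If $\alpha>1/2$ and $g_i\in H^1$, then {\rm(i)--(iii)} remain true for controls
in $L^2(0,T;\R^m)$.
\end{proposition}

\begin{proof}
(i) The space $X_1=D((1-A)^{3/4})$ is compactly embedded in $H^1$, and
\eqref{sub} gives $\|P(t)\|_{L^2\to X_1}\le Ct^{\alpha/4-1}$. So
$y_u(T)\in X_1$ for bounded admissible $u$. In the case of $L^2$ controls, we
have $y_u(T)-(P*\B u)(T)\in X_1$, and $u\mapsto(P*\B u)(T)$ is a
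Hilbert--Schmidt operator into $H^1$, because
$\int_0^T\|P(t)g_i\|_{H^1}^2dt<\infty$. In both cases the outputs lie in a
countable union of compact subsets of $Y$. By Baire's theorem they do not fill $Y$.

(ii) Lemma~\ref{lem:KO}, with $a=1$ and $w=y_u$, gives $y_u(x,T)\le K$ on
$[0,1/2]$, with $K$ independent of $u$.

(iii) Put $\tilde y(x,t)=y_u(\pi-x,t)$ and $w=y_u-\tilde y$. The uniform control
cancels in the equation for $w$, and $g(x)=g(\pi-x)=0$ for $x<1/10$. The function
$G(x,t,\xi)=f(\tilde y+\xi)-f(\tilde y)$ is at most
$c\xi-2^{1-p}p^{-1}\kappa\xi^p$ for $\xi\ge0$. Lemma~\ref{lem:KO} gives
$y_u(0,T)-y_u(\pi,T)\le K$.

In (ii) and (iii), if $\alpha>1/2$, then $\|P*\B u\|_Z\le C\|u\|_{L^2}$. By
Lemma~\ref{lem:stab}, a solution with an $L^2$ control is a uniform limit of
solutions with bounded controls, so it obeys the same bounds.

(iv) Suppose that $u$ is admissible, and define $w$ as in (iii). Then
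$w=2Py_0+P*(\mathsf qw)$, where $\mathsf q$ is a difference quotient of $f$. It
is even about $\pi/2$ and satisfies $0\le\mathsf q\le Ct^{-(p-1)\gamma}$.
Consider the cone of functions that are odd about $\pi/2$ and nonnegative on
$(0,\pi/2)$. It is preserved by $S(t)$, which acts on it as the
Neumann--Dirichlet heat semigroup of $(0,\pi/2)$. The Picard iterates of the
equation for $w$ lie in this cone, and they converge by the estimate in the proof
of Lemma~\ref{lem:stab}. So $w\ge0$ and $\mathsf qw\ge2^{1-p}w^p$ on $(0,\pi/2)$.

Let $\mathsf m(t)=\int_0^{\pi/2}w\cos x\,dx$. We have
$P(t)\cos x=\mathsf k_{-1}(t)\cos x$ and
$\mathsf k_{-1}(t)\ge k_*:=\mathsf k_{-1}(T)>0$. Jensen's inequality gives
$$
\mathsf m(t)\ge\Theta(t):=k_*\Big(\Lambda+2^{1-p}\int_0^t\mathsf m^p\,ds\Big).
$$
Thus $\Theta'\ge2^{1-p}k_*\Theta^p$ and $\Theta(0)=k_*\Lambda$. For large
$\Lambda$, this is incompatible with $\Theta(T)<\infty$.

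(v) Such a $y$ belongs to $L^p(\Omega\times(0,T))$. By H\"older's inequality,
$$
\frac1t\int_0^t\|\mathrm I^{1-\alpha}y(s)\|_{L^1}\,ds
\le Ct^{1-\alpha-1/p}\|y\|_{L^p(\Omega\times(0,t))}\longrightarrow0
\quad\text{as }t\to0,
$$
which forces $y_0=0$.
\end{proof}

The system with $f=0$, $\alpha>2/3$ and the actuator $g$ satisfies all the
assumptions of \cite[Theorem~3.3]{TET}, so (i) disproves that statement. The
difficulty is that approximate controllability makes the Hilbert uniqueness
operator injective, but does not put every target in its range. Item (ii) shows
that weakening the conclusion to approximate controllability does not suffice.
Combining Theorem~\ref{thm:main} with (iii), we also get the following
classification.

\begin{corollary}\label{cor:poly}
Let $0<\alpha\le1$, $T>0$, $y_0=0$, and let $f$ be a polynomial. The following
are equivalent:
\begin{enumerate}
\item for all $\Omega,A,\B,\Obs$ as in Section~\ref{sec:2} satisfying $(H_2)$,
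approximate $\Obs$-controllability of the linear part implies that of
\eqref{sys};
\item $f$ is not a polynomial of odd degree at least three with negative leading
coefficient.
\end{enumerate}
\end{corollary}


\section{Algorithm and Examples}
\label{sec:4}

For the logistic law, every element of $\F$ is a quadratic polynomial with the
same leading coefficient as $f$. So case (ii) of the proof of
Theorem~\ref{thm:main} applies, and an approximate control is built in the
following order.
\begin{enumerate}
\item Find a control $v$, supported in $[T/2,T]$, that steers the linear system
with operator $A+c$ from zero to an output near $y_d$.
\item Choose the amplitude $\rho$ small, and then the damping $\beta$ large.
\item Solve $E_\alpha(b)=1/\rho$, and choose the stretching time $\delta$ small.
\item Construct $\sigma$ by Lemma~\ref{lem:av}, and apply
$u=\rho v+\sigma\mathbf e$.
\end{enumerate}

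\subsection{Example 1: A Zonal Actuator on the Square}

The first example of \cite{TET} has $\Omega=(0,\pi)^2$, $A=\Delta$,
$f(\xi)=\xi(1-\xi/100)$ and $\varGamma=\{0\}\times[0,0.5]$. Its actuator is the
indicator function $\chi_{I_1\times I_2}$, with $I_1=[0.5,1]$ and $I_2=[0.7,1]$.
Let $S_1$ be the Neumann heat semigroup of $(0,\pi)$. Then
$$
\big(S(t)\chi_{I_1\times I_2}\big)(0,x_2)
=\big(S_1(t)\chi_{I_1}\big)(0)\,\big(S_1(t)\chi_{I_2}\big)(x_2),
$$
and the first factor is positive. For $k\ge1$ we have
$\int_{I_2}\cos kx\,dx=\frac2k\cos(0.85k)\sin(0.15k)\ne0$. By
Lemma~\ref{lem:lin}, the functions $S_1(t)\chi_{I_2}$ span a dense subspace of
$H^1(0,\pi)$. So the linear part is approximately controllable on the whole side
$\{0\}\times[0,\pi]$.

With this actuator alone and $y_0=0$, Lemma~\ref{lem:KO} with $a=1/2$ bounds all
reachable traces from above. The semilinear system is then not approximately
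controllable on $\varGamma$. This does not conflict with the simulation in
\cite{TET}, which concerns a single target. Once the uniform actuator is added,
Theorem~\ref{thm:main} gives finite-approximate controllability on the whole
side, for all $\alpha\in(1/2,1]$, all $T>0$ and all bounded $y_0$. This includes
the datum $\sqrt{x_1x_2}$ used in \cite{TET}.

\subsection{Example 2: Two Actuators for the Whole Domain}

Suppose that the eigenvalues of $A$ are simple. This is the case for the
Laplacian on a box whose side lengths $l_i$ have $l_1^{-2},\dots,l_n^{-2}$
linearly independent over $\mathbb Q$. Take $g_1=1$, and any $g_2\in L^2(\Omega)$
that is orthogonal to no eigenfunction. Let $f$ be the sum of a polynomial of
even degree $p\ge2$ and a globally Lipschitz function. By Lemma~\ref{lem:lin} and
Theorem~\ref{thm:main}, these two actuators make \eqref{sys}
finite-approximately controllable in $H^1(\Omega)$, for every bounded $y_0$,
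every $T>0$ and every $\alpha\in(1-1/p,1]$. The number of actuators is the same
in dimensions one, two and three.


\section{Conclusion}
\label{sec:5}

Under the growth, order and slope conditions of Theorem~\ref{thm:main}, one
uniform actuator turns regional or boundary approximate controllability of the
linear part into global finite-approximate controllability of the semilinear
system. For the logistic law with nonzero bounded data, the range $\alpha>1/2$
cannot be enlarged. Our controls may be large and rapidly oscillating. We have
not estimated their cost, and they need not keep the state nonnegative.
Pointwise actuators and nonlocal nonlinear operators are not covered. These
questions remain to be studied.


\end{document}
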